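\documentclass[aps,pra,10pt,tightenlines,eqsecnum,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\avg}[1]{\langle#1\rangle}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\expect}{\mathbb E}
\newcommand{\sR}{\mathsf R}
\newcommand{\sB}{\mathsf B}
\newcommand{\sG}{\mathsf G}
\newcommand{\sF}{\mathsf F}
\newcommand{\sP}{\mathsf P}
\newcommand{\sE}{\mathsf E}

\begin{document}

\title{Sharp converses and a heat-kernel refinement of the optimal
Bayesian Cram\'er-Rao bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tsang found the largest of the Gill-Levit lower bounds on the Bayesian
mean-square error. I determine how far the true minimum error can lie
above it. For every exponential family with a log-concave prior on the
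natural parameter, the ratio is at most $3/2$. For Gaussian noise it is
at most $1.2984\dots$. Both constants are the best possible, and they
hold for every dimension, every sample size, and every
square-integrable parameter of interest. For regular models on closed
manifolds, the gap can be closed asymptotically. The optimal
Gill-Levit bound is given by the resolvent of a Hamiltonian, and the
heat kernel of the same Hamiltonian gives a larger quantity whose
ratio to the minimum error tends to one, uniformly over all parameters
of interest. As an application, linear measurements of quantum
Gaussian shift models are shown to be nearly optimal for nonlinear
parameters and non-Gaussian log-concave priors.
\end{abstract}

\maketitle

\section{Introduction}
A lower bound on an estimation error is most informative when one
knows how loose it can be. For the Bayesian Cram\'er-Rao bounds
\cite{vantrees,gill}, such knowledge comes mostly from solvable
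examples and from limits in which the quantity to be estimated is
smooth and fixed. This paper gives sharp guarantees that hold for all
quantities at once.

Let $\theta$ range over $\Theta$, which is either an open subset of
$\mathbb R^p$ or a closed (compact and boundaryless) $p$-dimensional
manifold. Let $\rho$ be a positive continuous prior density, with
expectation $\avg{\cdot}$. The data $X$ are $n$ independent
observations with density $f(x|\theta)$ relative to a measure $\mu$. I
assume that $\theta\mapsto\sqrt f\in L^2(\mu)$ is continuously
differentiable, so that the Fisher information of one observation is
$F_{ab}=4\int(\partial_a\sqrt f)(\partial_b\sqrt f)d\mu$. The
parameter of interest is any real $\beta(\theta)$ with
$\avg{\beta^2}<\infty$, and its minimum Bayes risk is
\begin{align}
\sR_n(\beta)\equiv\min_{\check\beta}
\expect\big\{[\check\beta(X)-\beta(\theta)]^2\big\}.
\end{align}

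Call a vector field $v$ a test field if $\rho v$ is smooth and has
compact support. With repeated indices summed, put
\begin{align}
\delta v&\equiv-\frac1\rho\partial_a(\rho v^a),&
\sF&\equiv v^aF_{ab}v^b,&
\sP&\equiv(\delta v)^2.
\end{align}
The inequalities of Gill and Levit \cite{gill} can be summarized as
\begin{align}
\sR_n(\beta)\ge\sB_n(\beta)\equiv
\sup_v\frac{\avg{\beta\,\delta v}^2}{n\avg{\sF}+\avg{\sP}},
\label{GL}
\end{align}
with $0/0\equiv0$. This defines $\sB_n$ for all real $n>0$. For a
smooth $\beta$, one has $\avg{\beta\,\delta v}=\avg{v^au_a}$ with
$u_a=\partial_a\beta$. Tsang \cite[Theorem~1]{tsang} showed that the
best Gill-Levit bound is
\begin{align}
\sB_{\rm max}&=\avg{u_a(L^{-1}u)^a},&
(Lv)_a&\equiv nF_{ab}v^b+\partial_a\delta v,
\label{Tsang}
\end{align}
provided that $u$ lies in the range of $L$. That theorem compares the
members of the family with one another. Their distance from $\sR_n$ is
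not addressed there, apart from linear Gaussian examples, and the case
of a $u$ outside the range is left as a question.

Section~\ref{sec_resolvent} removes the range condition and writes
$\sB_n$ in terms of a Hamiltonian $H$ built from $F$ and $\rho$. The
main results follow. Section~\ref{sec_exp} proves that
\begin{align}
\sB_n(\beta)\le\sR_n(\beta)\le\tfrac32\sB_n(\beta)
\label{main}
\end{align}
for every exponential family with a log-concave prior, and
Sec.~\ref{sec_gauss} lowers the constant to
\begin{align}
c_*\equiv\max_{y>0}(1-e^{-y})(1+1/y)=1.2984\dots
\end{align}
for Gaussian noise. Both constants are sharp, and both hold for all
$p$, $n$, and $\beta$. Section~\ref{sec_heat} drops the exponential
form and the log-concavity. For regular models on closed manifolds, it
shows that
\begin{align}
\sR_n(\beta)=[1+o(1)]\avg{\beta(1-e^{-H/n})\beta},
\qquad\text{whereas}\qquad
\sB_n(\beta)=\Big\langle\beta\frac{H}{n+H}\beta\Big\rangle,
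\end{align}
with an $o(1)$ that is uniform in $\beta$ as $n\to\infty$. The first
expression uses the same ingredients as the second and is larger.
Section~\ref{sec_quantum} gives the consequences for quantum
measurements.

Several earlier works bear on the tightness of Eq.~(\ref{GL}).
Ben-Haim and Eldar \cite{benhaim} proved that the closely related
optimal-bias bound is tight in the limits of low and high
signal-to-noise ratio, and Aharon and Tabrikian \cite{aharon} studied
weighted bounds that are asymptotically tight. Young's augmented
inequality \cite{young26} is a one-dimensional bound of the form
(\ref{GL}), with $\rho v$ as the free function. Takatsu and
Kuchibhotla \cite{takatsu} treated nondifferentiable $\beta$. Bounds
that use more of the model than $F$ appear in
Refs.~\cite{bacharach,shi}. Wen and coworkers \cite{wen} gave
conditions under which a capped local bound has the order of the Bayes
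risk, with constants that depend on the problem. I know of no earlier
converse to Eq.~(\ref{GL}) with a sharp constant for all $\beta$.

The closest results come from convex geometry. A factor of $2$ in
Eq.~(\ref{main}) follows quickly from the Brascamp-Lieb inequality
\cite{bl}, as Sec.~\ref{sec_resolvent} explains. For Gaussian noise
and a log-concave prior, Klartag and Putterman \cite{kp} proved a
monotonicity theorem for the Rayleigh quotient of a conditional
expectation. Klartag and Lehec \cite{kl} used it to bound the norm of
that expectation in terms of the energy of $\beta$, and Klartag and
Ordentlich \cite{ko} bounded the maximal correlation of $\theta$ and
$X$ from both sides by the spectral gap of $H$. See also
Ref.~\cite{lizadik} on functional inequalities and Bayesian
estimation. Section~\ref{sec_gauss} starts from the computation of
Ref.~\cite{kp} and turns the scalar inequality of Ref.~\cite{kl} into
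a matrix inequality, which is what the comparison for each $\beta$
requires.

\section{\label{sec_resolvent}Resolvent form of the optimal bound}
Define the energy of $m\in L^2(\rho)$ as
$\sE(m)\equiv\avg{y^aF_{ab}y^b}$ if $\partial_am=F_{ab}y^b$ in the
sense of distributions for some field $y$, and as $\infty$ otherwise.
For an invertible $F$,
\begin{align}
\sE(m)=\avg{(\partial_am)(F^{-1})^{ab}(\partial_bm)},
\end{align}
which is the prior average of the local Cram\'er-Rao bound for $m$.

\begin{proposition}
\label{prop_dual}
For every $\beta\in L^2(\rho)$, whether or not $F$ is invertible,
\begin{align}
\sB_n(\beta)=\min_m\Big[\avg{(\beta-m)^2}+\frac{\sE(m)}n\Big]
\le\sR_n(\beta).
\label{dual}
\end{align}
If $F$ is positive-definite, $\sE$ is the quadratic form of a
self-adjoint operator $H\ge0$ on $L^2(\rho)$, and
$\sB_n(\beta)=\avg{\beta H(n+H)^{-1}\beta}$.
\end{proposition}
\begin{proof}
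Consider the Hilbert space of pairs $(m,z)$ of a function and a vector
field, with squared norm $\avg{m^2}+n\avg{z^aF_{ab}z^b}$ and null
pairs identified with zero. Let $\mathcal T$ be the closure of the set
of pairs $(\delta v,v)$ with $v$ a test field. By Eq.~(\ref{GL}),
$\sB_n$ is the squared norm of the projection of $(\beta,0)$ onto
$\mathcal T$. This equals the squared distance from $(\beta,0)$ to
$\mathcal T^\perp$. A pair $(m,-z)$ lies in $\mathcal T^\perp$ if and
only if $\partial_am=nF_{ab}z^b$ in the sense of distributions, and
then $n\avg{z^aF_{ab}z^b}=\sE(m)/n$. This proves the equality in
Eq.~(\ref{dual}).

Since $\mathcal T^\perp$ is closed, so is the form $\sE$. It is
densely defined when $F>0$, and the spectral theorem then evaluates
the minimum, at $m=n(n+H)^{-1}\beta$.

Finally, a bounded estimator with mean $m(\theta)$ has an average
variance of at least $\sE(m)/n$ by the Cram\'er-Rao inequality, and an
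average squared bias of $\avg{(\beta-m)^2}$. Bounded estimators come
arbitrarily close to the risk $\sR_n$, so $\sR_n\ge\sB_n$.
\end{proof}

The minimum in Eq.~(\ref{dual}) is the optimal-bias bound of
Refs.~\cite{westerberg,benhaim}; see also Ref.~\cite{gajek}. To
recover Eq.~(\ref{Tsang}), suppose that $Lv=u$ and
$(\delta v,v)\in\mathcal T$, the latter being the weak form of the
condition that $\rho v$ vanish at the boundary. Then
$(\beta-\delta v,-v)\in\mathcal T^\perp$, so $(\delta v,v)$ is the
projection and $\sB_n=\sB_{\rm max}$. The projection exists even when
$Lv=u$ has no solution, so Eq.~(\ref{dual}) also covers the case left
open in Ref.~\cite{tsang}.

For later use, restricting $m$ to multiples of $\beta$ gives
\begin{align}
\sB_n(\beta)&\le\avg{\beta^2}\frac{\lambda}{n+\lambda},&
\lambda&\equiv\frac{\sE(\beta)}{\avg{\beta^2}}.
\label{trial}
\end{align}

Equation~(\ref{dual}) already yields a crude converse. The
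Brascamp-Lieb inequality \cite{bl} states that, under a probability
density $e^{-U}$ on a convex domain with Hessian $U''>0$, the variance
of $m$ is at most the mean of
$(\partial m)^\top(U'')^{-1}\partial m$. If every posterior has
$U''\ge nF$, it follows that
\begin{align}
\sR_n(m)\le\sE(m)/n.
\label{BL}
\end{align}
Since $\sR_n(\beta)\le2\sR_n(\beta-m)+2\sR_n(m)$, one obtains
$\sR_n\le2\sB_n$. This argument treats the bias and the variance
separately. The sharp constants require that they be treated together.

\section{\label{sec_exp}Exponential families}
Let $\Theta\subseteq\mathbb R^p$ be open and convex, and let
\begin{align}
f(x|\theta)&=\exp[\theta^ax_a-\Phi(\theta)],&F&=\Phi''>0.
\label{expfam}
\end{align}
Multinomial and Poisson counts, Gaussian data with unknown mean and
covariance, logistic regression with a fixed design, and finite Ising
models with unknown couplings are all of this form.

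\begin{theorem}[Sharp converse]
\label{thm_exp}
Suppose that $\rho=\exp(-n_0\Phi-W)$, where $W:\Theta\to\mathbb R$ is
convex and $n_0>-n$. Then, for every $\beta\in L^2(\rho)$,
\begin{align}
\sB_n(\beta)\le\sR_n(\beta)\le
\Big[1+\frac{n}{2(n+n_0)}\Big]\sB_n(\beta).
\label{exp_bound}
\end{align}
For $n=1$ and each $n_0>0$, there is an example with $\sB_1>0$ and
equality on the right. In particular, Eq.~(\ref{main}) holds for all
log-concave priors, and no smaller constant can replace $3/2$.
\end{theorem}

For a conjugate prior, $W$ is affine and $n_0$ is the usual number of
pseudo-observations. Negative values of $n_0$ admit priors that are
not log-concave.

The proof solves an elliptic equation under each posterior, as in
H\"ormander's $L^2$ method \cite{hormander,km}, and averages the
solutions over the data to obtain a Gill-Levit field. It uses the
following standard identity of Bochner-Reilly type twice, once for the
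posterior and once for the prior. Write $(Dw)^a_b\equiv\partial_bw^a$
and $\delta_qw\equiv-q^{-1}\partial_a(qw^a)$.

\begin{lemma}
\label{lem_bochner}
Let $\Theta$ be bounded and convex, with a smooth boundary and outward
unit normal $\nu$. Let $q=e^{-U}$, with $U$ and the field $w$ smooth
on $\overline\Theta$ and $w^a\nu_a=0$ on the boundary. Then
\begin{align}
\int(\delta_qw)^2q\,d^p\theta
=\int\big\{\trace[(Dw)^2]+w^\top U''w\big\}q\,d^p\theta
+\oint\mathrm{II}(w)\,q\,dS,
\label{bochner}
\end{align}
where $\mathrm{II}(w)\equiv w^aw^b\partial_b\nu_a$ is a
positive-semidefinite quadratic form on the tangent vectors.
\end{lemma}
\begin{proof}
Integration by parts turns the left-hand side into
$\int w^b\partial_b(\delta_qw)q\,d^p\theta$. Insert
$\partial_b(\delta_qw)=\delta_q(\partial_bw)+w^a\partial_a\partial_bU$
and integrate the first term by parts. This produces $\trace[(Dw)^2]$
and the boundary term $-\oint\nu_aw^b(\partial_bw^a)q\,dS$.
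Differentiating $w^a\nu_a=0$ along $w$ gives
$-\nu_aw^b\partial_bw^a=\mathrm{II}(w)$. This is the second
fundamental form, which is nonnegative for a convex domain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_exp}]
The sum of the observations is sufficient and follows an exponential
family with $n\Phi$ in place of $\Phi$. Put $\eta\equiv1+n_0/n>0$. I
may therefore take $n=1$ and $\rho=\exp[-(\eta-1)\Phi-W]$. By
Proposition~\ref{prop_dual}, it is enough to show that
\begin{align}
\sR\equiv\sR_1(\beta)\le\Big(1+\frac1{2\eta}\Big)
\big[\avg{(\beta-m)^2}+\sE(m)\big]
\label{goal}
\end{align}
for every $m$ of finite energy. By Appendix~\ref{sec_approx}, I may
assume that $\Theta$ is bounded with a smooth boundary, that $W$,
$\beta$, and $m$ are smooth on $\overline\Theta$, and that $\mu$ has
compact support.

\emph{Construction of the field.} Let $q=f(x|\theta)\rho(\theta)$ and
$\phi(\theta,x)=\beta(\theta)-\expect(\beta|x)$. For each $x$, one has
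$\int\phi q\,d^p\theta=0$, so the Neumann problem
\begin{align}
\delta_qw&=\phi,&w^a&=(F^{-1})^{ab}\partial_b\chi,&
w^a\nu_a&=0\text{ on the boundary}
\label{neumann}
\end{align}
has a solution $\chi(\cdot,x)$, unique up to a constant. By elliptic
regularity \cite[Chap.~6]{gt}, $w$ and its $\theta$-derivatives are
continuous in $(\theta,x)$ up to the boundary. Define
\begin{align}
v(\theta)\equiv\expect(w|\theta)=\int w(\theta,x)f(x|\theta)d\mu(x).
\end{align}
This field is smooth and tangent to the boundary. Integrating
$-\partial_a(qw^a)=\phi q$ over $x$ gives
$\delta v=\expect(\phi|\theta)$. With $\sF$ and $\sP$ evaluated at
this $v$,
\begin{align}
\avg{\beta\,\delta v}&=\expect(\beta\phi)=\sR,&
\avg{\sP}&\le\expect(\phi^2)=\sR.
\label{first}
\end{align}

\emph{Two matrix inequalities.} For a matrix $N$, let $|N|$ be the
Hilbert-Schmidt norm of $F^{1/2}NF^{-1/2}$. Then
$\trace(N^2)\le|N|^2$, with equality if $FN$ is symmetric.
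Differentiating $F_{ca}w^a=\partial_c\chi$ gives
\begin{align}
F_{ca}\partial_bw^a=\partial_b\partial_c\chi
-w^a\partial_a\partial_b\partial_c\Phi,
\end{align}
which is symmetric in $b$ and $c$. Hence $\trace[(Dw)^2]=|Dw|^2$. This
is the reason for the factor $F^{-1}$ in Eq.~(\ref{neumann}).

In terms of the score $s_b=x_b-\partial_b\Phi$,
\begin{align}
Dv&=S+M,&S&\equiv\expect(Dw|\theta),&
M^a_b&\equiv\expect(w^as_b|\theta).
\end{align}
Given $\theta$, the score has mean zero and covariance $F$, so the
covariance of $w$ is at least $MF^{-1}M^\top$. This fact and Jensen's
inequality give
\begin{align}
\expect(w^\top Fw|\theta)&\ge\sF+|M|^2,&
\expect\{\trace[(Dw)^2]\,|\,\theta\}&\ge|S|^2.
\label{two}
\end{align}

\emph{Comparison of the posterior with the prior.} Put
\begin{align}
\mathsf N\equiv\avg{v^\top W''v}+\oint\mathrm{II}(v)\rho\,dS\ge0.
\end{align}
Apply Lemma~\ref{lem_bochner} to $q$ and $w$, for which
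$U''=\eta F+W''$ does not depend on $x$, and integrate over $x$. By
Eq.~(\ref{two}) and Jensen's inequality for the forms $W''$ and
$\mathrm{II}$,
\begin{align}
\sR\ge\avg{|S|^2+\eta|M|^2}+\eta\avg{\sF}+\mathsf N.
\label{posterior}
\end{align}
Applied to $\rho$ and $v$, the lemma gives
\begin{align}
\avg{\sP}\le\avg{|S+M|^2}+(\eta-1)\avg{\sF}+\mathsf N.
\label{prior}
\end{align}
Since $|S+M|^2\le(1+1/\eta)(|S|^2+\eta|M|^2)$,
Eqs.~(\ref{posterior}) and (\ref{prior}) imply
\begin{align}
\avg{\sP}+2\avg{\sF}\le(1+1/\eta)\sR-\mathsf N/\eta\le(1+1/\eta)\sR.
\end{align}
Averaging this with the inequality in Eq.~(\ref{first}) yields
\begin{align}
\avg{\sP}+\avg{\sF}\le\Big(1+\frac1{2\eta}\Big)\sR.
\label{denominator}
\end{align}
On the other hand, the equality in Eq.~(\ref{first}) and the
Cauchy-Schwarz inequality give
\begin{align}
\sR^2=\big[\avg{(\beta-m)\delta v}+\avg{v^a\partial_am}\big]^2
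\le\big[\avg{(\beta-m)^2}+\sE(m)\big]\big[\avg{\sP}+\avg{\sF}\big].
\end{align}
Together with Eq.~(\ref{denominator}), this proves Eq.~(\ref{goal}).

\emph{Sharpness.} Take one toss of a coin with success probability
$t=e^\theta/(1+e^\theta)$, so that $\Phi=\ln(1+e^\theta)$. Let
$\rho\propto\exp(n_0\theta/2-n_0\Phi)$ with $n_0>0$. Then $t$ has the
beta distribution with both parameters equal to $n_0/2$. Choose
\begin{align}
\beta=t(1-t)-\frac{n_0}{4(1+n_0)},
\end{align}
which has mean zero. By the symmetry $t\leftrightarrow1-t$, both
outcomes give the same posterior mean, so $\sR_1=\avg{\beta^2}$. With
primes denoting $t$-derivatives,
$\sE(\beta)=\avg{t(1-t)(\beta')^2}$ and
\begin{align}
-t(1-t)\beta''-\frac{n_0}2(1-2t)\beta'=2(1+n_0)\beta.
\end{align}
Integration by parts gives $\sE(\beta)=2(1+n_0)\avg{\beta^2}$.
Equation~(\ref{trial}) then shows that
$\sR_1\ge\{1+1/[2(1+n_0)]\}\sB_1$, so Eq.~(\ref{exp_bound}) is an
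equality. These priors are log-concave in $\theta$, and the ratio
tends to $3/2$ as $n_0\to0$.
\end{proof}

For these models with a log-concave prior, no lower bound of any kind
can therefore exceed $\sB_n$ by more than one half. The theorem also
rules out abrupt drops of the risk with the sample size. Since
$\sB_{n'}\ge(n/n')\sB_n$ for $n'\ge n$, every $\beta$ obeys
$\sR_{n'}\ge(2n/3n')\sR_n$.

Some condition on the prior is necessary. Take $\beta=\theta$ in unit
Gaussian noise, with a prior made of two equal Gaussian peaks at
$\pm1$. As the peaks narrow, $\sR_1$ tends to a positive limit. A
smooth $m$ that equals $\pm1$ near $\pm1$ in Eq.~(\ref{dual}) shows
that $\sB_1\to0$.

\section{\label{sec_gauss}Gaussian noise}
With Gaussian noise, the noise level can be varied continuously, and
this leads to a smaller constant. For use in Sec.~\ref{sec_quantum}, I
allow the bound to be evaluated with $\gamma$ times the actual
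information. Define
\begin{align}
c(\gamma)\equiv\sup_{y>0}(1-e^{-y})(1+\gamma/y).
\end{align}
Then $c(1)=c_*$, attained at the positive root $y=1.793\dots$ of
$e^y=1+y+y^2$. Also $c(2)=2$, because $\tanh(y/2)\le y/2$.

\begin{theorem}[Sharp Gaussian converse]
\label{thm_gauss}
Let each observation be normal with mean $\theta$ and a fixed
covariance $F^{-1}$, and let $\rho$ be log-concave on an open convex
$\Theta$. For every $\beta\in L^2(\rho)$ and every $\gamma\ge1$,
\begin{align}
\sR_n(\beta)\le c(\gamma)\sB_{\gamma n}(\beta),
\end{align}
and $c(\gamma)$ is the smallest such constant. In particular,
$\sB_n\le\sR_n\le c_*\sB_n$.
\end{theorem}
\begin{proof}
After a linear change of coordinates, the sample mean is one
observation with unit covariance, so I take $n=1$ and $F=I$. It is
enough to prove
\begin{align}
\sR_1(\beta)\le c(\gamma)\big[\avg{(\beta-m)^2}+\sE(m)/\gamma\big].
\label{goal_gauss}
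\end{align}
By Appendix~\ref{sec_approx}, I may assume that $\Theta$ is bounded
and that $\ln\rho$, $\beta$, and $m$ are smooth on $\overline\Theta$.

For $t>0$, let $X_t=\theta+\sqrt t\,\xi$ with $\xi$ standard normal.
Its density $\rho_t=e^{-V}$ is log-concave, being a convolution of
log-concave densities \cite{bl}. Put
$(Q_tg)(x)\equiv\expect[g(\theta)|X_t=x]$. On the span of $\beta$ and
$m$, fix an orthonormal basis with respect to $L^2(\rho)$. Let $E$ be
the matrix of the form $\sE$ and $T_t$ the matrix of the form
$g\mapsto\int(Q_tg)^2\rho_t\,d^px$. The risk of estimating $g$ from
$X_t$ is then given by $I-T_t$, and Eq.~(\ref{BL}) implies
\begin{align}
I-tE\le T_t\le I.
\label{small_t}
\end{align}
Thus $T_t$ extends continuously to $T_0=I$. Gaussian convolution is
injective, so $T_1>0$ and $Z\equiv-\ln T_1\ge0$ is well defined. The
main step is to prove
\begin{align}
Z\le E.
\label{log}
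\end{align}

\emph{Derivatives in $t$.} This computation is due to Klartag and
Putterman \cite{kp}. Because $\Theta$ is bounded, $\rho_t$ has
Gaussian tails, while $h=Q_tg$, $V$, and their derivatives grow at
most polynomially in $x$, locally uniformly in $t>0$. This justifies
the differentiations and integrations by parts below. Let
\begin{align}
\mathcal L&\equiv\Delta-\nabla V\cdot\nabla,&
\mathcal D&\equiv\partial_t+\tfrac12\Delta-\mathcal L.
\end{align}
Both $\rho_t$ and $h\rho_t$ solve the heat equation with generator
$\Delta/2$. It follows that $\mathcal Dh=0$ and that
$(d/dt)\int\varphi\rho_t=\int(\mathcal D\varphi)\rho_t$ for any
function $\varphi(t,x)$ of such growth. The chain rule gives
\begin{align}
\mathcal D(h^2)&=-\|\nabla h\|^2,&
\mathcal D\|\nabla h\|^2&=-\trace[(h'')^2]-2(\nabla h)^\top V''\nabla h.
\end{align}
Denote $t$-derivatives by dots and identify $g$ with its coordinate
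vector. Then
\begin{align}
g^\top\dot T_tg&=-\int\|\nabla h\|^2\rho_t=\int h(\mathcal Lh)\rho_t,\\
g^\top\ddot T_tg&=\int\big\{\trace[(h'')^2]
+2(\nabla h)^\top V''\nabla h\big\}\rho_t
\ge\int(\mathcal Lh)^2\rho_t.
\end{align}
The last step uses $V''\ge0$ and Eq.~(\ref{bochner}) on
$\mathbb R^p$, with $w=\nabla h$ and no boundary term. By
polarization, any two vectors $g_1,g_2$ satisfy
\begin{align}
g_1^\dagger T_tg_1+2\operatorname{Re}(g_1^\dagger\dot T_tg_2)
+g_2^\dagger\ddot T_tg_2
\ge\int|Q_tg_1+\mathcal LQ_tg_2|^2\rho_t\ge0.
\label{block}
\end{align}
This holds for complex vectors too, since the matrices are real and
symmetric.

\emph{Complex time.} I now use a maximum-principle argument familiar
from the interpolation of norms \cite{coifman}. Fix a vector $g$ and
define, on the strip $0\le\operatorname{Re}z\le1$,
\begin{align}
\zeta(z)&\equiv e^{zZ/2}g,&
J(z)&\equiv\zeta(z)^\dagger T_{\operatorname{Re}z}\,\zeta(z).
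\end{align}
The Laplacian of $J$ is the left-hand side of Eq.~(\ref{block}) with
$g_1=2\,d\zeta/dz$ and $g_2=\zeta$, so $J$ is subharmonic. It is
bounded and continuous on the strip. It equals $g^\dagger g$ on both
edges, because $T_0=I$ and $T_1=e^{-Z}$. The Phragm\'en-Lindel\"of
principle gives $J\le g^\dagger g$ throughout. At real $z=t$, this
means $T_t\le e^{-tZ}$. With Eq.~(\ref{small_t}), it follows that
$I-tE\le e^{-tZ}$, and the limit $t\to0$ proves Eq.~(\ref{log}).

\emph{Conclusion of the bound.} By the definition of $c(\gamma)$, and
because matrix inversion reverses order,
\begin{align}
I-T_1=I-e^{-Z}\le c(\gamma)\big[I-\gamma(\gamma+Z)^{-1}\big]
\le c(\gamma)\big[I-\gamma(\gamma+E)^{-1}\big].
\end{align}
The quadratic form of the last bracket at $\beta$ is the minimum of
$\avg{(\beta-g)^2}+\sE(g)/\gamma$ over $g$ in the span. Taking $g=m$
proves Eq.~(\ref{goal_gauss}).

\emph{Sharpness.} Fix $y>0$ and take $p=n=F=1$. Let the prior be
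normal with variance $k/y$, and let $\beta$ be its orthonormal Hermite
polynomial of degree $k$. Then $\sE(\beta)=y$, and Mehler's formula
gives $\sR_1=1-(1+y/k)^{-k}$. By Eq.~(\ref{trial}),
$\sB_\gamma\le y/(\gamma+y)$. Let $k\to\infty$ and take the supremum
over $y$.
\end{proof}

\section{\label{sec_heat}Heat-kernel bound}
The function $1-e^{-y}$ is not peculiar to Gaussian noise. Let
$\Theta$ now be a connected closed manifold, and write $f_\theta$ for
$f(\cdot|\theta)$. I call the model regular if the following hold.
\begin{enumerate}
\item The map $\theta\mapsto\sqrt{f_\theta}$ is injective, $\rho$ and
$F$ are smooth, and $F>0$.
\item With $d$ the geodesic distance of the metric $F$, there is a
constant $C$ such that, whenever $d(\theta,\theta')$ is small enough,
\begin{align}
\int\frac{f_\theta^3}{f_{\theta'}^2}d\mu\le1+Cd(\theta,\theta')^2.
\label{moment}
\end{align}
\end{enumerate}
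The second condition holds, for example, if $\ln f$ is Lipschitz in
$\theta$ uniformly in $x$, or if the observation is a smooth function
of $\theta$ plus Gaussian noise.

The operator of Proposition~\ref{prop_dual} is here the weighted
Laplacian
\begin{align}
Hm=-\frac1\rho\partial_a\big[\rho(F^{-1})^{ab}\partial_bm\big].
\end{align}
It is unitarily equivalent to a Schr\"odinger operator whose ground
state is the square root of the prior, the wavefunction of
Ref.~\cite{tsang}. In terms of its evolution in imaginary time, define
\begin{align}
\sG_n(\beta)\equiv\avg{\beta(1-e^{-H/n})\beta}.
\end{align}
Since $1-e^{-y}>y/(1+y)$ for $y>0$, one has $\sG_n>\sB_n$ for every
nonconstant $\beta$.

\begin{theorem}[Asymptotically exact bound]
\label{thm_heat}
For a regular model, there is a sequence $\epsilon_n\to0$ such that,
for all large $n$ and all $\beta\in L^2(\rho)$,
\begin{align}
(1-\epsilon_n)\sG_n(\beta)\le\sR_n(\beta)\le(1+\epsilon_n)\sG_n(\beta).
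\end{align}
\end{theorem}
\begin{proof}
Below, $C$ denotes positive constants that depend only on the model
and the prior. Let $P_\theta$ be the density of all $n$ observations,
$\bar P=\avg{P_\theta}$ their marginal density, and $k_t$ the kernel
of $e^{-tH}$ relative to the prior. Writing the posterior variance as
a double integral gives
\begin{align}
\sR_n&=\frac12\iint[\beta(\theta)-\beta(\theta')]^2r_n(\theta,\theta')
\rho(\theta)\rho(\theta')d^p\theta\,d^p\theta',&
r_n&\equiv\int\frac{P_\theta P_{\theta'}}{\bar P}d\mu^n.
\label{kernel}
\end{align}
Since $k_t$ is a symmetric Markov kernel, $\sG_n$ has the same
expression with $k_{1/n}$ in place of $r_n$. It therefore suffices to
compare the two kernels pointwise.

I use two standard properties of the heat kernel on a closed weighted
manifold \cite{saloff,bgv}. First, for $0<t\le1$,
\begin{align}
C^{-1}t^{-p/2}e^{-Cd^2/t}\le k_t\le Ct^{-p/2}e^{-d^2/(Ct)}.
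\label{gaussian_bounds}
\end{align}
Second, let $\theta_n\to\theta_0$, choose a chart with
$F(\theta_0)=I$, and let $\theta_n'=\theta_n+h_n/\sqrt n$ with
$h_n\to h$. Then
\begin{align}
n^{-p/2}\rho(\theta_n')k_{1/n}(\theta_n,\theta_n')
\to(4\pi)^{-p/2}e^{-\|h\|^2/4}.
\label{local}
\end{align}

\emph{Tails.} The ball of radius $n^{-1/2}$ about $\theta$ has prior
mass at least $n^{-p/2}/C$. Restrict the integral defining $\bar P$ to
this ball, and apply Jensen's inequality to $y\mapsto y^{-2}$. By
Eq.~(\ref{moment}), for large $n$,
\begin{align}
\int\frac{P_\theta^3}{\bar P^2}d\mu^n\le Cn^p(1+C/n)^n=O(n^p),
\label{third}
\end{align}
uniformly in $\theta$. The map $\theta\mapsto\sqrt{f_\theta}$ is an
injective immersion of a compact manifold, so
$\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|\ge d/C$. Hence
$\int\sqrt{P_\theta P_{\theta'}}\,d\mu^n\le e^{-nd^2/C}$. H\"older's
inequality now gives
\begin{align}
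r_n\le\Big(\int\sqrt{P_\theta P_{\theta'}}\Big)^{1/2}
\Big(\int\frac{P_\theta^3}{\bar P^2}\Big)^{1/4}
\Big(\int\frac{P_{\theta'}^3}{\bar P^2}\Big)^{1/4}
\le Cn^{p/2}e^{-nd^2/C}.
\label{tail}
\end{align}

\emph{Local limit.} Take sequences as in Eq.~(\ref{local}), and let
$X$ be distributed according to $P_{\theta_n}$. Let $q_n(g)$ be the
posterior density of the local coordinate
$g=\sqrt n(\theta-\theta_n)$, so that
\begin{align}
\expect[q_n(h_n)]=n^{-p/2}\rho(\theta_n')r_n(\theta_n,\theta_n').
\end{align}
Put $\ell_n(g)=P_{\theta_n+g/\sqrt n}(X)/P_{\theta_n}(X)$. A
continuously differentiable $\sqrt f$ with $F>0$ implies local
asymptotic normality, uniformly on compact sets
\cite[Sec.~2.1]{bkrw}. That is, there are random vectors $Y_n$,
converging in law to a standard normal $Y$, such that
\begin{align}
\ln\ell_n(g_n)-g_n\cdot Y_n+\|g_n\|^2/2\to0
\end{align}
in probability for every bounded sequence $g_n$. By
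Eq.~(\ref{moment}), $\expect[\ell_n(g)^3]$ is bounded for large $n$,
uniformly on any ball $\|g\|\le A$. On an event where $Y_n$ is
bounded, uniform integrability and dominated convergence therefore
apply. Since $Y_n$ is tight, they give
\begin{align}
\int_{\|g\|\le A}\big|\ell_n(g)-e^{g\cdot Y_n-\|g\|^2/2}\big|d^pg\to0
\end{align}
in probability. Let $\Pi_n(A)$ be the posterior mass of this ball and
$\mathcal N$ the standard normal density. Bayes' rule and the
continuity of $\rho$ show that
\begin{align}
\frac{q_n(h_n)}{\Pi_n(A)}\to
\frac{\mathcal N(h-Y)}{\int_{\|g\|\le A}\mathcal N(g-Y)d^pg}
\end{align}
in law. The expectation of $1-\Pi_n(A)$ is the prior integral of
$r_n(\theta_n,\cdot)$ outside the ball. By Eq.~(\ref{tail}), its limit
superior in $n$ tends to zero as $A\to\infty$. Hence
$q_n(h_n)\to\mathcal N(h-Y)$ in law. Moreover,
\begin{align}
\expect[q_n(h_n)^2]\le Cn^{-p}
\int\frac{P_{\theta_n}P_{\theta_n'}^2}{\bar P^2}d\mu^n=O(1)
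\end{align}
by H\"older's inequality and Eq.~(\ref{third}). The expectations thus
converge to $\expect[\mathcal N(h-Y)]=(4\pi)^{-p/2}e^{-\|h\|^2/4}$,
which is the limit in Eq.~(\ref{local}). The argument applies along
any subsequence. By compactness, $r_n/k_{1/n}\to1$ uniformly on
$\{d\le A/\sqrt n\}$ for every $A$.

\emph{Comparison.} By Eqs.~(\ref{gaussian_bounds}) and (\ref{tail}),
there is a fixed $b\ge1$ such that, for large $n$,
\begin{align}
r_n+k_{1/n}\le Ce^{-nd^2/C}k_{b/n}.
\end{align}
The ratio $|r_n-k_{1/n}|/k_{b/n}$ is therefore at most $Ce^{-A^2/C}$
where $d>A/\sqrt n$, and it tends to zero uniformly elsewhere. As $A$
is arbitrary, its supremum $\epsilon_n'$ tends to zero.
Equation~(\ref{kernel}) and the inequality $1-e^{-by}\le b(1-e^{-y})$
finally give
\begin{align}
|\sR_n-\sG_n|\le\epsilon_n'\sG_{n/b}\le b\epsilon_n'\sG_n
\end{align}
for every $\beta$.
\end{proof}

The kernel $r_n$ defines the Markov chain that Eaton used to study
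admissibility \cite{eaton}. Its spectrum is known for the classical
conjugate families \cite{dks}. Theorem~\ref{thm_heat} controls its
quadratic form in relative terms, so $\beta$ may be discontinuous and
may change with $n$. The loss of the optimal Gill-Levit bound can now
be read off.

\begin{corollary}
\label{cor_loss}
For every regular model, with the supremum over nonconstant $\beta$,
\begin{align}
\lim_{n\to\infty}\sup_\beta\frac{\sR_n(\beta)}{\sB_n(\beta)}=c_*.
\end{align}
If a fixed $\beta$ has $\sR_n(\beta)\sim\kappa n^{-\alpha}$ with
$\kappa,\alpha>0$, then $\sB_n(\beta)/\sR_n(\beta)\to\Gamma(1+\alpha)$.
\end{corollary}
\begin{proof}
The supremum of $\sG_n/\sB_n$ is that of $(1-e^{-y})(1+1/y)$ over
$y=\lambda_j/n$, where $\lambda_j$ are the nonzero eigenvalues of $H$.
Weyl's law \cite{bgv} gives $\lambda_j\to\infty$ and
$\lambda_{j+1}/\lambda_j\to1$, so these points become dense in
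$(0,\infty)$. Theorem~\ref{thm_heat} then proves the first claim.

For the second, the theorem and monotonicity give
$\sG_t\sim\kappa t^{-\alpha}$ for real $t\to\infty$, so
$t^\alpha\sG_t$ is bounded on $(0,\infty)$. The identity
$y/(1+y)=\int_0^\infty(1-e^{-sy})e^{-s}ds$ gives
$\sB_n=\int_0^\infty\sG_{n/s}e^{-s}ds$. By dominated convergence,
$n^\alpha\sB_n\to\kappa\int_0^\infty s^\alpha e^{-s}ds$.
\end{proof}

At the parametric rate $\alpha=1$, the corollary recovers the known
asymptotic tightness. For $0<\alpha<1$, one has $\Gamma(1+\alpha)<1$,
so every Gill-Levit bound misses the leading constant that $\sG_n$
captures. For example, the indicator of a region with a smooth
boundary has $\alpha=1/2$ by Eqs.~(\ref{gaussian_bounds}) and
(\ref{local}), and $\sB_n/\sR_n\to\sqrt\pi/2\approx0.886$.

\section{\label{sec_quantum}Quantum estimation theory}
Consider one copy of a smooth family of density operators with
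Helstrom information $K$ \cite{helstrom}. Let $\mathsf Q(\beta)$ be
$\sB_1(\beta)$ with $K$ in place of $F$, which is the optimal quantum
bound of Ref.~\cite{tsang}. Let $\sR_{\rm opt}(\beta)$ be the infimum
of the Bayes risk over all measurements and estimators. Using
Helstrom's inequality in the last step of the proof of
Proposition~\ref{prop_dual} gives $\sR_{\rm opt}\ge\mathsf Q$.

\begin{corollary}
\label{cor_quantum}
Suppose that some measurement has a normal outcome with mean $\theta$
and a fixed covariance $F^{-1}$, and that $K\le\gamma F$ for all
$\theta$. Let $\sR_1$ be the minimum risk with this measurement. For
every log-concave prior and every $\beta\in L^2(\rho)$,
\begin{align}
\mathsf Q(\beta)\le\sR_{\rm opt}(\beta)\le\sR_1(\beta)
\le c(\gamma)\mathsf Q(\beta).
\end{align}
\end{corollary}
\begin{proof}
Equation~(\ref{GL}) and $K\le\gamma F$ give $\sB_\gamma\le\mathsf Q$.
Apply Theorem~\ref{thm_gauss}.
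\end{proof}

For a Gaussian state with an unknown displacement in phase space, a
linear measurement with an ancilla achieves $F=K/2$. Tsang
\cite[Sec.~V\,A]{tsang} used this measurement to show that
$\mathsf Q\le\sR_1\le2\mathsf Q$ for a Gaussian prior and a linear
$\beta$. Because $c(2)=2$, the same inequality, with the same
constant, holds for all log-concave priors and all $\beta$.

When a linear measurement reaches $F=K$, the factor is $c_*$. An
example is homodyne detection of $p$ coherent states with real
amplitudes $\theta^a/2$, which may be the time samples of a waveform.
Here $F=K=I$. Under a log-concave prior, no other measurement can
lower the homodyne risk by more than $1-1/c_*\approx23\%$, whatever
the number of samples and whatever functional of the waveform is
estimated. A large gain in mean-square error from photon counting or
an entangling receiver requires a prior that is not log-concave.

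\section{Conclusion}
The optimal Gill-Levit bound determines the Bayes risk within a factor
of $3/2$ for exponential families with log-concave priors, and within
$c_*$ for Gaussian noise. For regular models on closed manifolds,
$c_*$ is its exact asymptotic worst case, and replacing the resolvent
by the heat kernel removes the loss. The last statement is asymptotic
and classical. A version with a rate for $\epsilon_n$, and a version
for the Helstrom information of general quantum models, remain to be
found.

\appendix
\section{\label{sec_approx}Removal of the smoothness assumptions}
Here I deduce Eq.~(\ref{goal}) in general from the case treated in
Sec.~\ref{sec_exp}. Both sides are homogeneous in $\rho$, so the
approximating priors need not be normalized.

Suppose first that $\Theta$, $W$, and $\mu$ are as in that section.
Both sides of Eq.~(\ref{goal}) are continuous in $\beta\in L^2$ and in
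$m$ with respect to the Sobolev norm $(\avg{m^2}+\sE(m))^{1/2}$.
Functions smooth on $\overline\Theta$ are dense in both spaces, so the
smoothness of $\beta$ and $m$ can be dropped.

In the general case, choose bounded convex domains $\Theta_k$ with
smooth boundaries and $\overline\Theta_k\subset\Theta$ that increase
to $\Theta$. Mollification gives smooth convex functions $W_k$ with
$|W_k-W|\le1/k$ on $\overline\Theta_k$. Let $\mu_k$ be the restriction
of $\mu$ to a ball of radius at least $k$ about the origin, and let
$\Phi_k$ be its log-partition function. As the radius grows, this
function and its derivatives converge to those of $\Phi$ uniformly on
compact subsets of $\Theta$. The radius can thus be chosen so that
\begin{align}
|\Phi_k-\Phi|&\le1/k,&\Phi_k''&\ge e^{-1/k}\Phi''
\end{align}
on $\overline\Theta_k$. Equation~(\ref{goal}) holds for the family
generated by $\mu_k$ and the prior
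$\rho_k=\exp[-(\eta-1)\Phi_k-W_k]$ on $\Theta_k$. Its right-hand side
is at most $1+o(1)$ times that of the original problem.

Let $q_k$ and $q$ be the joint densities relative to
$d^p\theta\,d\mu$, with $q_k$ extended by zero. Then $q_k\to q$
pointwise and $q_k\le e^{(\eta+1)/k}q$. By dominated convergence, the
posterior means $\check\beta_k(x)$ tend to $\expect(\beta|x)$ for
almost every $x$. Fatou's lemma gives
\begin{align}
\sR\le\liminf_{k\to\infty}\iint(\beta-\check\beta_k)^2q_k\,
d^p\theta\,d\mu,
\end{align}
which proves Eq.~(\ref{goal}). The same argument with $\eta=1$ and
$\mu_k=\mu$ extends Eq.~(\ref{goal_gauss}) to all log-concave priors,
all $\beta\in L^2(\rho)$, and all $m$ of finite energy.

\end{document}
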